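# A second-moment proof of consistency for joint change-point and community estimation with dependent edges

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Yuan, Zhang and Qu (2024) estimate a change-point in a sequence of networks, together with the communities on both sides of it, by maximizing an approximate likelihood that includes edge correlations. We give a short proof of their consistency theorem for networks that are independent over time and identically distributed on each side of the change. Under their assumptions and for a fixed connection matrix, the estimator recovers the change-point and both partitions exactly, with probability tending to one. If the connection matrix varies with the number of nodes $n$, the statement is false without a quantitative separation. We prove it under a separation of order $\log n$. For exact localization with the untruncated criterion, we also require the size of the change to grow faster than $\log^2 n$.

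*Key words and phrases:* Bahadur representation, Change-point detection, Community detection, Exact recovery, Stochastic block model.

## 1. Introduction

When the communities of a dynamic network change abruptly, the time of the change and the memberships must be learned together, since an error in either affects the other. Correlation among edges adds a further difficulty, because the usual concentration inequalities for block models no longer apply.

Several works address parts of this problem. Celisse et al. (2012) proved consistency of likelihood methods in the static stochastic block model. Bhattacharjee et al. (2020) estimated a change-point by least squares and spectral clustering when edges are independent. For dependent edges without a change-point, Yuan and Qu (2021) introduced an approximate likelihood based on the representation of Bahadur (1961), and Shi et al. (2026) analyzed a pairwise likelihood in a multilayer probit model.

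The closest work is Li, Yuan, Zhang and Qu (2024), henceforth LYZQ, to whom the model, the estimator and the consistency statement are due. Their main consistency result is Theorem 3.2, in the numbering of the accepted preprint, and their Theorem 3.1 is its version for independent edges. They describe their approach as an application of M-estimation theory. The details are in a supplement that we have not seen, and we use none of their lemmas.

In this paper, we obtain both theorems from one argument, which rests on three observations.

1. The sparsity assumption on high-order correlations bounds the operator norm of the edge correlation matrix.
2. The correlation term adds at most $O(\log n)$ per network to the criterion. The estimator therefore nearly maximizes the independent likelihood.
3. Up to a quadratic remainder, the errors made by all candidate memberships lie in one fixed linear space of dimension $O(n)$. One second-moment bound controls them simultaneously.

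The proof needs no union bound over memberships, no exponential inequality for dependent edges, and no expansion of the correlation term.

Some ingredients are standard. Passing to the square root of a likelihood ratio is the usual device of Hellinger analysis (van de Geer, 2000). Matching labels by majority is common in block-model theory, as is treating separately the edges between misclassified nodes; compare Abbe et al. (2016). The use of the Hájek–Rényi inequality for change-points follows Bai (1994). The counting step in Lemma 3 is the Occam argument of Blumer et al. (1987).

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives examples that limit what can be claimed, and Section 5 concludes. All proofs of the theorems are in Section 6.

## 2. Methodology

### 2.1 Formulation

We observe undirected networks $Y^1,\dots,Y^T$ on $n$ nodes. Each is a binary vector indexed by the $N=\binom n2$ edges $e=\{i,j\}$. Norms and inner products are Euclidean, and scalar functions act on vectors entrywise.

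The superscript $d=1$ refers to times $t\le\tau^\star$, and $d=2$ to times $t>\tau^\star$. The networks are independent and have a common law within each period. In period $d$,
$$
\mathbb E Y^t_{ij}=P^d_{ij}=\pi^\star_{z^{d\star}_i z^{d\star}_j},
$$
where $\pi^\star$ is a symmetric $K\times K$ matrix, $K$ is fixed, and $z^{d\star}\in\{1,\dots,K\}^n$. Two distinct edges may be correlated only if they lie within the same community. These correlations need not be equal.

We assume that a change occurs, that is, $P^1\ne P^2$. Labels are identifiable only up to permutation, so we write $z\simeq z'$ when $z$ and $z'$ define the same partition.

### 2.2 Change-point identification and community detection

A candidate is $\theta=(\tau,z^1,z^2,\pi,\varrho)$. Here $\tau$ is an integer in $[t_0T,t_1T]$, the matrix $\pi$ is symmetric with entries in $[0,1]$, and $\varrho=(\rho^d_k)\in\mathcal P$. The set $\mathcal P\subset[0,1]^{2K}$ is nonempty, compact, and closed under multiplication by scalars in $[0,1]$. This covers the whole cube, the restriction $\rho^1=\rho^2$, and the independent likelihood $\mathcal P=\{0\}$.

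Put $Q^d_{ij}=\pi_{z^d_iz^d_j}$ and
$$
\ell_t(Q)=\sum_e\{Y^t_e\log Q_e+(1-Y^t_e)\log(1-Q_e)\}.
$$
Let $\widehat Y^{t,d}_e=(Y^t_e-Q^d_e)/\{Q^d_e(1-Q^d_e)\}^{1/2}$, taken to be zero if $Q^d_e\in\{0,1\}$. Let $H^{t,d}_k$ be the sum of $\widehat Y^{t,d}_e\widehat Y^{t,d}_f$ over unordered pairs of distinct edges within community $k$ of $z^d$. The criterion of LYZQ is
$$
\mathcal L(\theta)=\sum_{t\le\tau}\{\ell_t(Q^1)+\log b^1_t\}+\sum_{t>\tau}\{\ell_t(Q^2)+\log b^2_t\},
\qquad b^d_t=1+\sum_k\rho^d_kH^{t,d}_k, \tag{2.1}
$$
where $\log b=-\infty$ for $b\le0$. Yuan and Qu (2021) replace each $H$ by $\max(H,0)$. We call this the *truncated* criterion and treat both versions.

The estimator $\widehat\theta$ is any candidate with $\mathcal L(\widehat\theta)\ge\sup\mathcal L-1$. In particular, it may be any maximizer.

## 3. Theoretical properties

We use the assumptions of LYZQ. All limits are as $n\to\infty$, and $c_0,C_0,\gamma,t_0,t_1$ are positive constants.

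**Assumption 1** (Identifiability). The rows of $\pi^\star$ are distinct.

**Assumption 2** (Connection probabilities). All entries of $\pi^\star$ lie in $[\zeta,1-\zeta]$, where $\zeta=c_0\log n/n$.

**Assumption 3** (Community sizes). Every community of $z^{1\star}$ and $z^{2\star}$ has at least $\gamma n$ nodes.

**Assumption 4** (Searching space). We have $\tau^\star\in[t_0T,t_1T]$ with $t_0<t_1<1$, and $T\log n/n\to\infty$.

**Assumption 5** (Sparse high-order correlations). Edges within a community are nonnegatively correlated. For every $t$ and every edge $e$ within a community, at most $C_0n^2$ pairs $(f,f')$ of edges of that community satisfy $\operatorname{cov}(Y^t_e,Y^t_fY^t_{f'})\neq0$.

LYZQ also bound the number of nonzero fourth-order correlations. We do not need that condition. Our first result is their consistency theorem.

**Theorem 1.** *Suppose Assumptions 1 to 5 hold and $\pi^\star$ does not depend on $n$. Then, for either version of the criterion,*
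$$
\mathbb P\big(\widehat\tau=\tau^\star,\ \widehat z^1\simeq z^{1\star},\ \widehat z^2\simeq z^{2\star}\big)\to1 .
$$

Theorem 1 applies even if only one node changes its community, and it places no upper bound on $T$.

When $\pi^\star$ depends on $n$, Assumption 1 must be made quantitative, as Example 1 will show. Let $\psi(p)=\arcsin\sqrt p$, and define
$$
\Delta=\min_{q\ne q'}\max_l\{\psi(\pi^\star_{ql})-\psi(\pi^\star_{q'l})\}^2,\qquad
g=\psi(P^1)-\psi(P^2),\qquad D=\|g\|^2 .
$$
Thus $\Delta$ measures the separation of the communities, and $D$ the size of the change.

**Theorem 2.** *There are constants $A$ and $C_1$, depending only on $K,\gamma,t_0,t_1,C_0$, with the following property. Suppose Assumptions 1 to 5 hold and $\min(n\Delta,D)\ge A\log n$.*

*(i) With probability tending to one, $\widehat z^d\simeq z^{d\star}$ for $d=1,2$, and $|\widehat\tau-\tau^\star|\le C_1T\log n/D$.*

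*(ii) If the criterion is truncated, or $\mathcal P=\{0\}$, or $D/\log^2n\to\infty$, then also $\mathbb P(\widehat\tau=\tau^\star)\to1$.*

Whenever the two partitions differ,
$$
D\ge(\gamma n-2)\Delta/2. \tag{3.1}
$$
Indeed, some nodes $i,j$ are together in one partition and apart in the other, so $(g_{ik}-g_{jk})^2\ge\Delta$ for at least $\gamma n-2$ nodes $k$.

For instance, let $\pi^\star=\alpha_n\pi^\circ$, where $\alpha_n\le1$ and $\pi^\circ$ is fixed, with distinct rows and entries in $(0,1)$. If the partitions differ, the separation condition holds once $n\alpha_n/\log n$ exceeds a large constant.

**Remark 1.** Assumption 5 is used only to obtain the variance bound in Lemma 1, which is immediate for uncorrelated edges. Taking $\mathcal P=\{0\}$ therefore gives the corresponding results for the independent likelihood under Assumptions 1 to 4.

## 4. Examples

Moving the change-point from $\tau$ to $\tau+1$ alters the law of one network only. Suppose the laws before and after the change have total variation distance at most $1/2$. Then the probabilities that an estimator is correct in these two cases sum to at most $3/2$, so no estimator is consistent in both. We take $K=2$ throughout this section.

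**Example 1** (Some separation is necessary). Take independent edges with $\pi^\star_{12}=1/2$ and $\pi^\star_{11}=\pi^\star_{22}=1/2+n^{-3}$. This is compatible with Assumptions 1 to 5, but the total variation distance is at most $1/n$.

**Example 2** (The reading of Assumption 5). As in LYZQ, Assumption 5 concerns products of the raw edge variables. By Lemma 1, it forces a common within-community correlation to be $O(n^{-2})$. One might hope to allow a constant correlation by stating the assumption for standardized variables, but the theorem then fails.

Take $\pi^\star_{11}=1/2$ and $\pi^\star_{12}=\pi^\star_{22}=1/4$. At each time, a fair coin sets the edge probability within community 1 to $1/4$ or $3/4$, and all edges are then drawn independently. The correlation within that community is $1/4$. For distinct standardized edges, all third moments and all covariances between products of two edges vanish, so the modified assumption holds. Yet with probability $1/2$ the network is an Erdős–Rényi graph with parameter $1/4$, whatever the memberships. The total variation distance is thus at most $1/2$.

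**Example 3** (The accelerated rate). Theorem 3.3 of LYZQ is a separate claim about tail probabilities, which we do not reprove. Suppose one node moves and the largest correlation satisfies $0<\rho\le1/n$. Their bound (3.15) then says that, at the true remaining parameters, the likelihood prefers $\tau^\star+1$ to $\tau^\star$ with probability $O\{\exp(-cn^3/\log n)\}$. This is false in general.

Take $\pi^\star_{11}=\pi^\star_{22}=2/3$, $\pi^\star_{12}=1/3$ and $\varepsilon=3^{-N}/2$. Fix two edges $e,f$ within a community that avoid the moving node. Starting from the product law, add mass $\varepsilon$ to the graphs with edge sets $\emptyset$ and $\{e,f\}$, and remove mass $\varepsilon$ from those with edge sets $\{e\}$ and $\{f\}$. Among products of distinct edges, only $Y_eY_f$ changes its mean. Both correlation counts of LYZQ therefore remain $O(n^2)$, and $\rho=9\varepsilon/2$.

If all $\rho^d_k\le\rho$, every $b^d_t$ lies in $[1/2,3/2]$ for large $n$. When $Y^{\tau^\star+1}$ is the union of the two cliques of $z^{1\star}$, the likelihood ratio in favor of $\tau^\star+1$ is at least $2^{n-1}/3$. This event has probability at least $\varepsilon=\exp\{-O(n^2)\}$, contradicting the bound.

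## 5. Conclusion

Under Assumption 5, the consistency of the joint estimator follows from the marginal likelihood and a covariance bound. The correlation term has only to be prevented from overturning the marginal evidence. For a fixed connection matrix, this gives the full consistency theorem.

For varying matrices, we have not determined the smallest sufficient separation. In particular, Theorem 2 does not cover $n\Delta<A\log n$, and we do not know whether the untruncated criterion needs $D/\log^2n\to\infty$.

## 6. Supplementary Materials: proofs

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line and depend only on $K,\gamma,t_0,t_1,C_0$. The constant $A\ge1$ is chosen last. For $t$ in period $d$, let $X_t=(Y^t-P^d)/\{P^d(1-P^d)\}^{1/2}$.

We use three classical facts. In the first two, $\xi_1,\xi_2,\dots$ are independent and centered.

- *Kolmogorov's inequality.* For random vectors, $\mathbb P(\max_m\|\sum_{t\le m}\xi_t\|\ge x)\le x^{-2}\sum_t\mathbb E\|\xi_t\|^2$.
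- *Hájek and Rényi (1955).* For scalars, $\mathbb P(\max_m m^{-1}|\sum_{t\le m}\xi_t|\ge x)\le x^{-2}\sum_t t^{-2}\mathbb E\xi_t^2$.
- *Sauer (1972), applied to half-spaces.* Half-spaces of $\mathbb R^k$ cut out at most $(v+1)^{k+1}$ subsets of a set of $v$ points.

### 6.1 Two inequalities for one network

Let $t$ be in period $d$, and put $x=\psi(Q)-\psi(P^d)$. Checking the cases $Y^t_e=0$ and $Y^t_e=1$ shows that the square root of the likelihood ratio at edge $e$ is $\cos x_e+X_{t,e}\sin x_e$. Since $\log y\le y-1$, and $1-\cos u\ge u^2/3$ for $|u|\le2$,
$$
\ell_t(Q)-\ell_t(P^d)\le2\langle X_t,\sin x\rangle-\tfrac23\|x\|^2. \tag{6.1}
$$

Next, let a prime denote clipping to $[n^{-3},1-n^{-3}]$. Let $q_e$ be the probability that $Q^d_e$ assigns to the observed value of $Y^t_e$. Then $q_e|\widehat Y^{t,d}_e|\le1$, $q_e\le q'_e/(1-n^{-3})$ and $q'_e\ge n^{-3}$. Hence, for all $t,d$ and either criterion,
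$$
e^{\ell_t(Q^d)}\,b^d_t\le\prod_eq_e+\sum_{\{f,f'\}}\ \prod_{e\ne f,f'}q_e\le n^{10}\,e^{\ell_t((Q^d)')}. \tag{6.2}
$$

### 6.2 Two lemmas

**Lemma 1.** *Under Assumptions 2, 3 and 5, the row sums of the correlation matrix of $Y^t$ are at most $C$. Consequently, $\mathbb E\langle X_t,a\rangle^2\le C\|a\|^2$ for every vector $a$.*

*Proof.* Fix a time and a community with edge probability $p$. Let $S$ be the number of edges present in that community, and let $s=\mathbb ES\ge cn^2p$. Choose an edge $e$ of the community that maximizes $R=\sum_fr_f$, where $r_f=\operatorname{cov}(Y_e,Y_f)/p\ge0$. We must show that $R\le C(1-p)$.

Write $\mathbb E_e$ for expectation given $Y_e=1$. Then $\mathbb E_eS=s+R$ and $\operatorname{var}S\le sR$. Jensen's inequality gives
$$
sR\le\mathbb E_eS^2-\mathbb ES^2=\sum_{f,f'}\operatorname{cov}(Y_e,Y_fY_{f'})/p .
$$
At most $C_0n^2$ terms are nonzero. Each is at most $1-p$, which settles the case $p\ge1/2$.

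Each term is also at most $\mathbb E_e(Y_fY_{f'})\le p+\min(r_f,r_{f'})\le p+(r_fr_{f'})^{1/2}$. By the Cauchy–Schwarz inequality,
$$
sR\le C_0n^2p+C_0^{1/2}nR .
$$
Assumption 2 gives $s/n\to\infty$, so $R\le C$. This settles the case $p<1/2$. Finally, the operator norm of a symmetric matrix with nonnegative entries is at most its largest row sum. ∎

Call $\kappa_i=(z^{1\star}_i,z^{2\star}_i)$ the *type* of node $i$. Let $\mathcal V$ be the space of vectors of the form
$$
w_{ij}=f(i,\kappa_j)+f(j,\kappa_i).
$$
This space does not depend on the candidate, and $\dim\mathcal V\le K^2n$.

**Lemma 2.** *Fix $d$ and any candidate, and put $\delta=\psi(Q^d)-\psi(P^d)$.*

*(a) If $z^d\not\simeq z^{d\star}$, then $\|\delta\|^2\ge cn\Delta$.*

*(b) Let $a_e=F_e(\delta_e)$, where $|F_e(x)|\le|x|$ and $F_e$ depends only on the types of the endpoints of $e$. Then $\operatorname{dist}(a,\mathcal V)\le C\|\delta\|^2/(n\sqrt\Delta)$.*

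*Proof.* Drop $d$, and write $\Phi=\psi(\pi)$ and $\Psi=\psi(\pi^\star)$. We may assume $\|\delta\|\le\epsilon n\sqrt\Delta$ for a small constant $\epsilon$. Otherwise (a) is clear, and (b) follows from $\|a\|\le\|\delta\|$.

Let $\sigma(q)$ be the most frequent candidate label in true community $q$, and let $G_q$ be the nodes of that community carrying it. Then $|G_q|\ge\gamma n/K$, and the edges between $G_q$ and $G_l$ give
$$
|\Phi_{\sigma(q)\sigma(l)}-\Psi_{ql}|\le C\|\delta\|/n\le\sqrt\Delta/3 .
$$
By the definition of $\Delta$, the map $\sigma$ is injective. Relabel the candidate so that $\sigma$ is the identity.

Put $h_i=\max_l|\Phi_{z_il}-\Psi_{z^\star_il}|$ and $U=\{i:z_i\ne z^\star_i\}$. For $i\in U$, we have $h_i\ge2\sqrt\Delta/3$. Counting the edges from each node to the sets $G_l$ gives
$$
\sum_ih_i^2\le C\|\delta\|^2/n,\qquad\text{and hence}\qquad |U|\le C\|\delta\|^2/(n\Delta). \tag{6.3}
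$$
This proves (a).

For (b), let $a_{ij}(q,l)=F_{ij}(\Phi_{ql}-\Psi_{z^\star_iz^\star_j})$ and
$$
w_{ij}=a_{ij}(z_i,z^\star_j)+a_{ij}(z^\star_i,z_j)-a_{ij}(z^\star_i,z^\star_j).
$$
Then $w\in\mathcal V$, and $w_{ij}=a_{ij}$ unless both $i$ and $j$ lie in $U$. Both $|w_{ij}|$ and $|a_{ij}|$ are at most $h_i+h_j+\sqrt\Delta/3$. For $w_{ij}$ this holds term by term, and for $a_{ij}$ it follows from
$$
|\delta_{ij}|\le|\Phi_{z_iz_j}-\Psi_{z^\star_iz_j}|+|\Psi_{z^\star_iz_j}-\Phi_{z^\star_iz_j}|+|\Phi_{z^\star_iz_j}-\Psi_{z^\star_iz^\star_j}| .
$$
Thus $|a_{ij}-w_{ij}|\le3(h_i+h_j)$ for $i,j\in U$. Therefore $\|a-w\|^2\le C|U|\sum_ih_i^2$, and (6.3) completes the proof. ∎

### 6.3 Proof of Theorem 2

**Step 1: the noise.** Let $\omega=(T\log n/n)^{1/2}\to\infty$ and $M_I=\sum_{t\in I}X_t$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Let $V_t$ be the norm of the projection of $X_t$ onto the space of vectors that depend only on the types of the endpoints. That space has dimension at most $K^4$.

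We have $\mathbb E\|X_t\|^2=N$, and Lemma 1 gives $\mathbb E\|\Pi X_t\|^2\le Cn$ and $\mathbb EV_t^2\le C$. Apply Kolmogorov's inequality to $X_t$ and $\Pi X_t$, and the Hájek–Rényi inequality to $V_t-\mathbb EV_t$. With probability tending to one,
$$
\|M_I\|^2\le\omega Tn^2,\qquad\|\Pi M_I\|^2\le\omega Tn,\qquad\sum_{t\in B}V_t\le|B|\sqrt{\log n} \tag{6.4}
$$
for all intervals $I$, and all intervals $B$ of the form $(\tau^\star,\tau]$ or $(\tau,\tau^\star]$.

We work on this event. We treat candidates with $\tau=\tau^\star+m$ and $m\ge0$, and write $B_m=(\tau^\star,\tau^\star+m]$. Reversing time handles $\tau<\tau^\star$.

**Step 2: the memberships.** Let $\ell(\theta)$ be (2.1) without the terms $\log b^d_t$, and let $\ell^\star$ be its value at the truth. Put
$$
\delta^d=\psi(Q^d)-\psi(P^d),\qquad\mathcal E=\|\delta^1\|^2+\|\delta^2\|^2 .
$$
Summing (6.1) over time gives
$$
\begin{aligned}
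\tfrac12\{\ell(\theta)-\ell^\star\}\le{}&\langle M_{[1,\tau^\star]},\sin\delta^1\rangle+\langle M_{(\tau,T]},\sin\delta^2\rangle+\langle M_{B_m},\sin(g+\delta^1)-\sin g\rangle\\
&+\langle M_{B_m},\sin g\rangle-\tfrac13\big\{\tau^\star\|\delta^1\|^2+(T-\tau)\|\delta^2\|^2+m\|g+\delta^1\|^2\big\}.
\end{aligned}
$$
The last expression in braces is at least $c(T\mathcal E+mD)$. This follows from $\min(\tau^\star,T-\tau)\ge cT\ge cm$ and $D\le2\|\delta^1\|^2+2\|g+\delta^1\|^2$.

Each of the first three inner products has the form $\langle M_I,a\rangle$ with $a$ as in Lemma 2(b). It is therefore at most
$$
\|\Pi M_I\|\,\|a\|+\|M_I\|\operatorname{dist}(a,\mathcal V)
\le\sqrt{\omega Tn\mathcal E}+C\sqrt{\omega T/\Delta}\;\mathcal E
\le\frac{CT(\mathcal E+\log n)}{\sqrt\omega},
$$
where we used $n=T\log n/\omega^2$ and $T\Delta\ge\omega^2$. The fourth inner product is at most $m\sqrt{D\log n}\le mD/\sqrt A$. For large $A$, it follows that all candidates satisfy
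$$
\ell(\theta)-\ell^\star\le T\log n-c\,(T\mathcal E+|\tau-\tau^\star|D). \tag{6.5}
$$

Let $\widehat\theta'$ be $\widehat\theta$ with $\widehat\pi$ clipped. Since $0\in\mathcal P$, inequality (6.2) gives
$$
\ell^\star-1\le\mathcal L(\widehat\theta)\le\ell(\widehat\theta')+10T\log n .
$$
By (6.5), the candidate $\widehat\theta'$ satisfies
$$
\mathcal E\le C_1\log n,\qquad|\widehat\tau-\tau^\star|\le m_0:=\lfloor C_1T\log n/D\rfloor .
$$
For large $A$, Lemma 2(a) now gives $\widehat z^d\simeq z^{d\star}$ for $d=1,2$. This proves (i).

**Step 3: the change-point.** Let $\mathcal N$ be the nonrandom compact set of $\vartheta=(z^1,z^2,\pi,\varrho)$ for which both partitions are correct and $\mathcal E\le C_1\log n$. On $\mathcal N$, each $\delta^d$ is constant on blocks of at least $cn^2$ edges. Hence $|\delta^d_e|\le C\sqrt{\log n}/n=o(\sqrt\zeta)$, and so, uniformly,
$$
Q^d_e/P^d_e\to1,\qquad(1-Q^d_e)/(1-P^d_e)\to1. \tag{6.6}
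$$
In particular, no entry of $\widehat\pi$ was clipped. Thus $\widehat\theta=(\widehat\tau,\widehat\vartheta)$ with $\widehat\vartheta\in\mathcal N$.

For large $A$, we have $\sqrt D/2\le\|g+\delta^1\|\le2\sqrt D$ on $\mathcal N$. By (6.1), (6.2) and (6.4),
$$
\sum_{t\in B_m}\{\ell_t(Q^1)+\log b^1_t-\ell_t(P^2)\}\le m\big(4\sqrt{D\log n}-D/6+10\log n\big)\le-mD/7. \tag{6.7}
$$

For $t>\tau^\star$, abbreviate $P=P^2$ and $Q=Q^2$. Then $\ell_t(Q)-\ell_t(P)=\langle X_t,a\rangle-\sum_ek_e$, where
$$
a_e=\sqrt{P_e(1-P_e)}\,(\operatorname{logit}Q_e-\operatorname{logit}P_e),
$$
and $k_e\le(Q_e-P_e)^2/\{Q_e(1-Q_e)\}$ is the Bernoulli Kullback–Leibler divergence. The mean value theorem and (6.6) give $\|a\|\le C\sqrt{\mathcal E}$ and $\sum_ek_e\le C\mathcal E$. Since $a$ depends only on types, throughout $\mathcal N$ we have
$$
\ell_t(Q^2)-\ell_t(P^2)\ge-C\big(V_t\sqrt{\log n}+\log n\big). \tag{6.8}
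$$

If the criterion is truncated or $\mathcal P=\{0\}$, then $b^2_t\ge1$. For $m\ge1$ and large $A$, inequalities (6.4), (6.7) and (6.8) give
$$
\mathcal L(\tau^\star+m,\vartheta)-\mathcal L(\tau^\star,\vartheta)\le-mD/7+Cm\log n<-1 .
$$
This proves (ii) in these two cases.

**Step 4: the untruncated criterion.** Now $b^2_t$ may be small or negative, so we restore the networks in $B_m$ one at a time. Let $\mathcal L_j(\vartheta)$ be $\mathcal L(\tau^\star,\vartheta)$ with the summand at each $t\in B_j$ replaced by $\ell_t(P^2)$. Let $\vartheta_j$ maximize $\mathcal L_j$ over $\mathcal N$, with maximum value $\Lambda_j$. The maximum is attained and finite, because $e^{\mathcal L_j}$ is continuous on $\mathcal N$ and positive when $\varrho=0$.

The replaced terms do not involve $\vartheta$, so we may choose $\vartheta_j$ as a function of the networks outside $B_j$. Put $\beta_j=b^2_{\tau^\star+j}(\vartheta_j)$.

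**Lemma 3.** *If $D/\log^2n\to\infty$, then with probability tending to one, $\beta_m>0$ and $\beta_1\cdots\beta_m\ge n^{-m}$ for all $1\le m\le m_0$.*

*Proof.* Multiplying $\varrho$ by $s\in[0,1]$ turns each factor $b_t$ of $\mathcal L_j$ into $1+s(b_t-1)$. At $\vartheta_j$, these factors are positive, and the left derivative of $\mathcal L_j$ at $s=1$ is nonnegative. Hence $\sum_{t\notin B_j}1/b_t(\vartheta_j)\le T$. Let $J=(\tau^\star+m_0,T]$, so that $|J|\ge cT$. For all $x>0$ and $j\le m_0$,
$$
\#\{t\in J:b^2_t(\vartheta_j)\le x\}\le xT. \tag{6.9}
$$

We next convert these frequencies into probabilities. For a network after the change, let $S_k$ count the edges present in true community $k$. Each $H$ in (2.1) equals $\{(\sum\widehat Y_e)^2-\sum\widehat Y_e^2\}/2$. Thus, for $\vartheta\in\mathcal N$, the factor $b^2_t(\vartheta)$ is an affine function of $(S_k,S_k^2)_{k\le K}$. This vector takes at most $n^{2K}$ values. By Sauer's bound, there are at most $n^C$ distinct events $\{b^2_t(\vartheta)\le x\}$ as $\vartheta$ and $x$ vary.

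If such an event has probability $p$ and occurs $Z$ times in $J$, then $\mathbb Ee^{-Z}\le e^{-|J|p/2}$. By Markov's inequality and a union bound, all these events satisfy $|J|p\le2Z+C\log n$ on an event $\mathcal G$ of probability at least $1-1/n$. The event $\mathcal G$ is determined by the networks in $J$.

Let $\mathcal F_j$ be generated by the networks outside $B_j$. The network $Y^{\tau^\star+j}$ is independent of $\mathcal F_j$ and has the same law as those in $J$. By (6.9), on $\mathcal G$,
$$
\mathbb P(\beta_j\le x\mid\mathcal F_j)\le Cx\log n\qquad(x\ge1/T). \tag{6.10}
$$
It follows that
$$
\mathbb P\Big(\mathcal G,\ \min_{j\le m_0}\beta_j\le1/T\Big)\le Cm_0\log n/T\le C\log^2n/D\to0 .
$$

Put $\bar\beta_j=\max(\beta_j,1/T)$. Integrating (6.10) gives $\mathbb E(\bar\beta_j^{-1/2}\mid\mathcal F_j)\le C\log n$ on $\mathcal G$. The event $\mathcal G$ and the variables $\beta_{j+1},\dots,\beta_{m_0}$ are $\mathcal F_j$-measurable. Conditioning successively on $\mathcal F_1,\dots,\mathcal F_m$ and applying Markov's inequality, we obtain
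$$
\mathbb P(\mathcal G,\ \bar\beta_1\cdots\bar\beta_m<n^{-m})\le(C\log n/\sqrt n)^m .
$$
The sum over $m\ge1$ tends to zero. ∎

To finish, sum the inequalities $\Lambda_{j-1}\ge\mathcal L_{j-1}(\vartheta_j)$ over $1\le j\le m$. By (6.4), (6.8) and Lemma 3, this gives $\Lambda_m\le\Lambda_0+Cm\log n$. For $1\le m\le m_0$ and $\vartheta\in\mathcal N$, inequality (6.7) then yields
$$
\mathcal L(\tau^\star+m,\vartheta)\le\Lambda_m-mD/7<\Lambda_0-1\le\sup\mathcal L-1 .
$$
Thus $\widehat\tau=\tau^\star$ with probability tending to one, which proves (ii). ∎

**Remark 2.** The proof also applies if $\widehat Y$ is standardized by the true means rather than the candidate means. In that case $|\widehat Y|\le\zeta^{-1/2}$, which gives the final bound in (6.2) directly, and $b^2_t$ is still affine in $(S_k,S_k^2)_{k\le K}$.

### 6.4 Proof of Theorem 1

For fixed $\pi^\star$, the quantity $\Delta$ is a positive constant. If the partitions differ, (3.1) bounds $D$ below by a positive multiple of $n$. If they agree, then $P^1\ne P^2$ on an entire block, and $D$ is at least a positive multiple of $n^2$. In both cases $\min(n\Delta,D)/\log^2n\to\infty$, so both parts of Theorem 2 apply. ∎
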